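# PRE-INVEX AND INVEX PROGRAMMING WITHOUT THE SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

Cone-constrained programs in Banach spaces are considered, where the functions have closed epigraphs and the constraint cone may have empty interior. Under the Attouch–Brezis constraint qualification, Lagrange multipliers are shown to exist in two cases: when the functions are pre-invex with an arbitrary common kernel, and when they are directionally differentiable and invex with a common kernel which is bounded, in its second variable, near the solution. Optimality conditions and duality theorems follow for scalar-valued programs and for weak minima of vector-valued programs. Examples show that neither convexlikeness nor invexity alone is enough.

## 1. Introduction

Throughout, $X$, $Y$, $Z$ and $W$ are real Banach spaces, not necessarily separable, and $S$ is a nonempty $G_\delta$ subset of $X$ (for instance an open or a closed set). Let $C\subseteq W$ be a closed convex cone with dual cone $C^*$; the case $C=\{0\}$ is allowed. A function $F\colon S\to W$ will be called *$C$-closed* if its epigraph
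$$\operatorname{epi}F=\{(x,w)\in S\times W: w-F(x)\in C\}$$
is relatively closed in $S\times W$. Continuous functions are $C$-closed, and lower semicontinuous real functions are $\mathbb R_+$-closed. The convex hull is denoted by $\operatorname{co}$. A set is *meagre* if it is a countable union of nowhere dense sets.

The function $F$ is *$C$-convexlike* if $F(S)+C$ is convex. Following Weir and Jeyakumar [21], it is *$C$-pre-invex*, with kernel $\eta\colon S\times S\to X$, if for all $x,y\in S$ and $0\le t\le1$ the point $y+t\eta(x,y)$ lies in $S$ and
$$tF(x)+(1-t)F(y)-F(y+t\eta(x,y))\in C.\tag{1.1}$$

We call $F$ *directionally differentiable* if $S$ is open and the norm limit $F'(y,d)=\lim_{t\downarrow0}t^{-1}[F(y+td)-F(y)]$ exists for all $y\in S$ and $d\in X$. Neither continuity nor convexity in $d$ is required. Such a function is *$C$-invex*, with kernel $\eta$, if
$$F(x)-F(y)-F'(y,\eta(x,y))\in C\qquad\forall x,y\in S\tag{1.2}$$
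(see Hanson [11] and Ye [22]). For directionally differentiable functions (1.1) implies (1.2), on dividing by $t$ and letting $t\downarrow0$.

Weir and Jeyakumar [21] studied the minimisation of $f(x)$ subject to $-g(x)\in K$, where $f$ and $g$ are pre-invex with a common kernel. Their main results (Theorems 2.5 and 3.6) state that, for directionally differentiable functions, the Kuhn–Tucker conditions characterise minima and weak minima under the Slater condition that $-g(\bar x)\in\operatorname{int}K$ for some $\bar x$. Necessity comes from the convexlike alternative theorem of Hayashi and Komiya [12] and Jeyakumar [13]. That theorem requires $\operatorname{int}K\ne\emptyset$, as does later work on pre-invex programs in Banach spaces such as [4]. Equality constraints are thereby excluded, and so are pointwise inequalities in $L^p[0,1]$ for $p<\infty$.

For closed convex programs the open mapping theorem of Robinson [18] and Ursescu [20] allows the Slater condition to be replaced by the condition of Attouch and Brezis [2] (see also [14]):

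**(R)** $\quad Z_0=\bigcup_{s>0}s\operatorname{co}(g(S)+K)$ is a closed linear subspace.

The Slater condition implies (R), with $Z_0$ the whole space. Related results are known for continuously differentiable programs [23] and for paraconvex maps [15]. Frenk and Kassay [10] treated convexlike programs by means of relative interiors, which need not exist in infinite dimensions. Other duality criteria place conditions on the joint image of objective and constraints at the optimal value; see [5, 9] and, for an augmented Lagrangian in finite dimensions, [17]. For directionally differentiable programs, the necessary conditions of Craven [6], Ye [22] and Antczak [1] use convexity or pre-invexity assumptions on the directional derivatives.

Here it is shown that (R), which involves only the constraints, gives multipliers whenever $F=(f,g)$ satisfies one of the following hypotheses.

**(H1)** $F$ is $C$-closed and $C$-pre-invex.

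**(H2)** (at a point $x_0\in S$) $F$ is $C$-closed, directionally differentiable and $C$-invex, and for each $x\in S$ the function $\eta(x,\cdot)$ is bounded on some neighbourhood of $x_0$.

In (H1) the kernel is arbitrary. In (H2) both the bound and the neighbourhood may depend on $x$, so any kernel continuous in its second variable is admitted. A function satisfying (H2) need not be convexlike: take the identity on a nonconvex open set, with $C=\{0\}$ and $\eta(x,y)=x-y$.

The principal result is Theorem 3.1. Under (H1) it extends the theorems of [21] to arbitrary closed convex constraint cones. This extension is false for convexlike functions, even smooth ones (Example 2.7). Under (H2) it dispenses with pre-invexity as well, and assumes no convexity of the derivatives. The bound on the kernel cannot then be omitted, even in $\mathbb R^2$ (Example 2.8). Completeness and closedness are not assumed in [21], but once the Slater condition is given up they are needed even for linear programs (Example 2.9).

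The proofs rest on two open mapping theorems. The first uses a nested-set argument of the kind familiar from the Banach–Mazur game and Pettis' theorem (see [16]).

**THEOREM 1.1.** *Let $F$ satisfy (H1) and let $A=F(S)+C$. Then $A$ is convex. If $A$ is not meagre in $W$, then $\emptyset\ne\operatorname{int}\overline A\subseteq A$.*

PROOF: The set $E=\operatorname{epi}F$ is a $G_\delta$ in $X\times W$, so its topology is given by a complete metric [16, Theorem 3.11]. Fix such a metric. Let $\pi\colon E\to W$ be the projection, so that $\pi(E)=A$. If $(y,w)\in E$ and $a\in F(x)+C$, then (1.1) gives
$$(y+t\eta(x,y),\ w+t(a-w))\in E,\qquad 0\le t\le1.\tag{1.3}$$
Hence $A$ is convex.

Suppose that $A$ is not meagre. Let $U$ be a nonempty open subset of $E$ and fix $(y,w)\in U$. For each $a\in A$ the point (1.3) belongs to $U$ when $t=1/n$ and $n$ is large. Thus
$$A\subseteq\bigcup_{n\ge1}\big(w+n(\pi(U)-w)\big),$$
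and therefore
$$\operatorname{int}\overline{\pi(U)}\ne\emptyset\quad\text{for every nonempty open }U\subseteq E.\tag{1.4}$$
In particular $\operatorname{int}\overline A\neq\emptyset$.

Call $(U,G)$ *admissible* if $U$ is open in $E$, $G$ is nonempty and open in $W$, and $G\subseteq\overline{\pi(U)}$. Given $\varepsilon>0$, an admissible pair $(U,G)$ can be refined to an admissible pair $(U',G')$ with
$$\overline{U'}\subseteq U,\qquad\operatorname{diam}U'\le\varepsilon,\qquad G'\subseteq G.$$
Indeed, $U\cap\pi^{-1}(G)$ is open and nonempty. Let $U'$ be an open ball of $E$, of diameter at most $\varepsilon$, whose closure lies in this set. By (1.4), $\operatorname{int}\overline{\pi(U')}$ is a nonempty open subset of $\overline G$, so it meets $G$. Take $G'=G\cap\operatorname{int}\overline{\pi(U')}$.

Now let $b\in\operatorname{int}\overline A$. Let $G_0\subseteq\overline A$ be an open ball with centre $b$, and put $U_0=V_0=E$. We construct sets $U_n$, $V_n$, $G_n$ such that $(U_n,G_n)$ and $(V_n,2b-G_n)$ are both admissible. This holds for $n=0$. Given the sets with index $n-1$, refine $(U_{n-1},G_{n-1})$, with $\varepsilon=1/n$, to $(U_n,G')$. The pair $(V_{n-1},2b-G')$ is admissible; refine it, with $\varepsilon=1/n$, to $(V_n,G'')$. Then $G_n=2b-G''\subseteq G'$ has the required property.

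By completeness, the decreasing closed sets $\overline{U_n}$ shrink to a point $\xi\in E$, and the sets $\overline{V_n}$ shrink to a point $\zeta\in E$. Choose $b_n\in G_n$. Then $b_n\in\overline{\pi(U_n)}$ and $2b-b_n\in\overline{\pi(V_n)}$. Since $\pi$ is continuous, $b_n\to\pi(\xi)$ and $2b-b_n\to\pi(\zeta)$. Hence $b=\frac12(\pi(\xi)+\pi(\zeta))$, which lies in the convex set $A$. ∎

**Remark.** If $X$ and $W$ are separable, then $A$ is analytic and so has the Baire property. The conclusion then follows from Pettis' theorem [16] for every $C$-closed convexlike function. In general spaces this is no longer so, and the proof above uses the fact that the points (1.3) tend to $(y,w)$ as $t\downarrow0$.

Suppose next that (H2) holds at $x_0$. Consider only integers $n$ so large that the closed ball $B_n$ with centre $x_0$ and radius $1/n$ lies in $S$, and put
$$S_n=\{x\in S:\|\eta(x,y)\|\le n\ \ \forall y\in B_n\},\qquad A_n=F(S_n)+C,\qquad D_n=\overline{\operatorname{co}}\,A_n.$$
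The sets $A_n$ increase, and their union is $F(S)+C$.

The next two proofs adapt known methods. Ekeland's principle is a standard means of deriving openness from first-order information [3], and the passage to the convex hull is akin to Treiman's theorem on limits of contingent cones [19]. Craven [7] earlier obtained, under further restrictions, a local convexity property along paths from invexity.

We use Ekeland's principle [8] in the following form. If $\phi$ is continuous and bounded below on a nonempty complete metric space $M$, and $\kappa>0$, then some $m\in M$ satisfies $\phi(m')\ge\phi(m)-\kappa\operatorname{dist}(m',m)$ for all $m'\in M$.

**LEMMA 1.2.** *Let $F$ satisfy (H2) at $x_0$ and let $b\in D_n$. Let $(y,w)\in\operatorname{epi}F$, $t>0$ and $\varepsilon>0$, where $\|y-x_0\|+nt\le1/n$. Then there is $(y',w')\in\operatorname{epi}F$ with*
$$\|y'-y\|\le nt,\qquad\|w'-e^{-t}w-(1-e^{-t})b\|\le\varepsilon.$$

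PROOF: First let $b\in F(x)+C$ with $x\in S_n$. Put $z(s)=b+e^{-s}(w-b)$ and $\delta=\varepsilon/t$, and let
$$M=\{(u,v,s):(u,v)\in\operatorname{epi}F,\ 0\le s\le t,\ \|u-y\|\le ns,\ \|v-z(s)\|\le\delta s\}.$$
This set contains $(y,w,0)$. Each $u$ occurring in it lies in $B_n\subseteq S$, so $M$ is closed in $X\times W\times\mathbb R$, which is given the sum norm. Let $L=n+\|b-w\|+\varepsilon+2$. Ekeland's principle, applied to $-s$, gives $m=(u,v,s)\in M$ such that
$$L(s'-s)\le\|m'-m\|\qquad\forall m'=(u',v',s')\in M.\tag{1.5}$$

Suppose that $s<t$. Let $d=\eta(x,u)$, so that $\|d\|\le n$. For small $h>0$ write
$$F(u+hd)=F(u)+hF'(u,d)+\rho(h),\qquad v_h=(1-h)v+hb+\rho(h),$$
where $\rho(h)=o(h)$. By (1.2),
$$v_h-F(u+hd)=(1-h)[v-F(u)]+h[b-F(x)]+h[F(x)-F(u)-F'(u,d)]\in C.$$
Since $z(s+h)=(1-h)z(s)+hb+o(h)$, we also have, for small $h$,
$$\|v_h-z(s+h)\|\le(1-h)\delta s+o(h)\le\delta(s+h).$$
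Thus $m_h=(u+hd,v_h,s+h)\in M$. But $\|b-v\|\le\|b-w\|+\varepsilon$, so $\|m_h-m\|\le(L-1)h+o(h)$, contrary to (1.5). Hence $s=t$, and $(u,v)$ is the required point.

Now let $P$ be the set of $b\in W$ for which the conclusion holds for all $y,w,t,\varepsilon$ as in the statement. Clearly $P$ is closed, and we have shown that $A_n\subseteq P$. It remains to show that $P$ is convex.

Let $b=\alpha b_1+(1-\alpha)b_2$, where $b_1,b_2\in P$ and $0<\alpha<1$. Define $t_2\in(0,t)$ by $1-e^{-t_2}=(1-\alpha)(1-e^{-t})$, and put $t_1=t-t_2$. Then $e^{-t_2}(1-e^{-t_1})=\alpha(1-e^{-t})$. Apply the conclusion to $(y,w)$ with $b_1,t_1,\varepsilon/2$, obtaining $(y_1,w_1)$. Since $\|y_1-x_0\|+nt_2\le1/n$, it may be applied again to $(y_1,w_1)$ with $b_2,t_2,\varepsilon/2$. The resulting point $(y',w')$ has $\|y'-y\|\le nt$, and $w'$ is within $\varepsilon$ of
$$e^{-t_2}\big[e^{-t_1}w+(1-e^{-t_1})b_1\big]+(1-e^{-t_2})b_2=e^{-t}w+(1-e^{-t})b.$$
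Hence $b\in P$. ∎

**THEOREM 1.3.** *Let $F$ satisfy (H2) at $x_0$, with $-F(x_0)\in C$. If $0\in\operatorname{int}D_n$ for some $n$, then $0\in\operatorname{int}(F(N)+C)$ for every neighbourhood $N\subseteq S$ of $x_0$.*

PROOF: Let $D_n$ contain the closed ball of radius $2\delta>0$ about $0$. Choose $T>0$ so that $nT\le1/n$ and $N$ contains the closed ball of radius $nT$ about $x_0$. Fix $b$ with $\|b\|\le\delta$, and put
$$z(s)=(1-e^{-s})b,\qquad s_k=(1-2^{-k})T,\qquad t_k=s_{k+1}-s_k.$$
Starting from $(y_0,w_0)=(x_0,0)$, we construct $(y_k,w_k)\in\operatorname{epi}F$ with
$$\|y_k-x_0\|\le ns_k,\qquad\|w_k-z(s_k)\|\le\delta t_k.$$
Given $(y_k,w_k)$, let
$$b_k=b+\frac{z(s_k)-w_k}{e^{t_k}-1}.$$
Then $\|b_k\|\le2\delta$, so $b_k\in D_n$, and $e^{-t_k}w_k+(1-e^{-t_k})b_k=z(s_{k+1})$. Lemma 1.2, with $b_k$, $t_k$ and $\varepsilon=\delta t_{k+1}$, supplies $(y_{k+1},w_{k+1})$, with $\|y_{k+1}-y_k\|\le nt_k$.

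The sequence $(y_k)$ is Cauchy, with a limit $y\in N$, and $w_k\to z(T)$. Since $F$ is $C$-closed, $z(T)\in F(y)+C$. Thus $F(N)+C$ contains the ball of radius $(1-e^{-T})\delta$ about $0$. ∎

## 2. Regular constraints and mathematical programming

This section begins with two alternative theorems in which the constraint cone need have no interior. Lagrangian duality, saddlepoint and Kuhn–Tucker theorems are then deduced for scalar programs. The section ends with examples which test the hypotheses.

**THEOREM 2.1.** *Let $F$ satisfy (H1), or satisfy (H2) at a point $x_0$ with $-F(x_0)\in C$. Suppose that $\operatorname{co}(F(S)+C)$ is not meagre in $W$. Then one and only one of these statements is true:*

(i) $0\in\operatorname{int}(F(S)+C)$;

(ii) *there is $0\ne p\in C^*$ with $pF(x)\ge0$ for all $x\in S$.*

PROOF: Let $A=F(S)+C$. If both statements held, $p$ would be nonnegative on a neighbourhood of $0$, and so would vanish.

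Suppose that (i) fails. We find a nonempty open convex set $O$ with $0\notin O$ and $A\subseteq\overline O$. Under (H1), Theorem 1.1 shows that $O=\operatorname{int}\overline A$ will do. Under (H2), take the increasing union $O=\bigcup_n\operatorname{int}D_n$. Since $\operatorname{co}A=\bigcup_n\operatorname{co}A_n$ is not meagre, $D_n$ has interior points for all large $n$. For these $n$ we have $A_n\subseteq D_n=\overline{\operatorname{int}D_n}$, so $A\subseteq\overline O$. By Theorem 1.3, $0\notin O$.

Separating $0$ from $O$ gives $0\ne p\in W^*$ with $p\ge0$ on $A$. Thus $p(F(x)+sc)\ge0$ for all $x\in S$, $c\in C$ and $s\ge0$, which gives (ii). ∎

When $\operatorname{int}C\neq\emptyset$ the category assumption holds automatically, and (i) says that $-F(x)\in\operatorname{int}C$ for some $x$. The alternatives are then those of [21, Theorem 2.1].

For the rest of the paper $Q\subseteq Y$ and $K\subseteq Z$ are closed convex cones, $\operatorname{int}Q\ne\emptyset$, and $r\in\operatorname{int}Q$ is fixed. Every nonzero $\tau\in Q^*$ is positive on $\operatorname{int}Q$. For $f\colon S\to Y$ and $g\colon S\to Z$, hypotheses on the pair $(f,g)$ refer to the cone $C=Q\times K$, so that $f$ and $g$ have a common kernel. Recall that $z^*$ is a *core point* of a convex set $G\subseteq Z$ if for each $z\in Z$ there is $\sigma>0$ with $z^*+\sigma z\in G$.

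**LEMMA 2.2.** *If $G=\operatorname{co}(g(S)+K)$ has a core point, then $H=\operatorname{co}((f,g)(S)+Q\times K)$ is not meagre in $Y\times Z$.*

PROOF: The projection of $H$ on $Z$ is $G$, and $H+(Q\times K)=H$. Let $z^*$ be a core point of $G$, choose $(y^*,z^*)\in H$, and put $c=(y^*+r,z^*)$. Given $(y,z)\in Y\times Z$, choose $\sigma>0$ and $y_1$ with $(y_1,z^*+\sigma z)\in H$. Then
$$c+\theta\sigma(y,z)=(1-\theta)(y^*,z^*)+\theta(y_1,z^*+\sigma z)+\big(r+\theta(\sigma y+y^*-y_1),\,0\big).$$
For all small $\theta>0$ the last term is in $Q\times K$, so the sum is in $H$. Hence $Y\times Z=\bigcup_{m\ge1}m(H-c)$, and Baire's theorem applies. ∎

**THEOREM 2.3.** *Let (R) hold. Let $(f,g)$ satisfy (H1), or satisfy (H2) at a point $x_0$ with $-f(x_0)\in Q$ and $-g(x_0)\in K$. Then one and only one of these statements is true:*

(i) *there is $x\in S$ with $-f(x)\in\operatorname{int}Q$ and $-g(x)\in K$;*

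(ii) *there are $0\ne\tau\in Q^*$ and $\lambda\in K^*$ with $\tau f(x)+\lambda g(x)\ge0$ for all $x\in S$.*

PROOF: A solution of (i) would give $\tau f(x)+\lambda g(x)<0$, so both statements cannot hold.

Suppose that (i) fails. The subspace $Z_0$ contains $g(S)+K$, and hence contains $g(S)$ and $K$. Being closed, it is a Banach space and contains any directional derivatives of $g$. We may therefore regard $F=(f,g)$ as a map into $W=Y\times Z_0$, satisfying the same hypothesis. By (R), $0$ is a core point of $\operatorname{co}(g(S)+K)$ in $Z_0$. Lemma 2.2 now shows that Theorem 2.1 applies.

If $0$ were interior to $F(S)+Q\times K$ in $W$, this set would contain $(-\varepsilon r,0)$ for some $\varepsilon>0$, and (i) would hold. Hence there are $\tau\in Q^*$ and $\lambda\in Z_0^*$, not both zero, such that $\lambda\ge0$ on $K$ and $\tau f+\lambda g\ge0$ on $S$.

If $\tau=0$, then $\lambda\ge0$ on $g(S)+K$, and so on the subspace $Z_0$. This forces $\lambda=0$, a contradiction. Thus $\tau\ne0$, and any continuous linear extension of $\lambda$ to $Z$ gives (ii). ∎

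Note that (H1) and (H2) are unaffected when a constant is subtracted from $f$.

Now take $Y=\mathbb R$ and $Q=\mathbb R_+$, and consider the programs

(P) minimise $f(x)$ subject to $x\in S$, $-g(x)\in K$;

(D) maximise $\varphi(v)$ subject to $v\in K^*$,

where $\psi(x,v)=f(x)+vg(x)$ and $\varphi(v)=\inf_{x\in S}\psi(x,v)$.

**THEOREM 2.4.** *Let $(f,g)$ satisfy (H1) and let (R) hold. Then (P) is feasible and $\inf(\mathrm P)=\max(\mathrm D)$, whether or not the infimum is attained.*

PROOF: By Theorem 1.1 the set $(f,g)(S)+\mathbb R_+\times K$ is convex, and so is its projection $g(S)+K$. By (R) this projection contains $0$, so (P) is feasible. Let $\mu=\inf(\mathrm P)$. For feasible $x$ and $v\in K^*$ we have $\varphi(v)\le\psi(x,v)\le f(x)$, so $\varphi(v)\le\mu$. This settles the case $\mu=-\infty$.

If $\mu$ is finite, statement (i) of Theorem 2.3 fails for $(f-\mu,g)$. Statement (ii) then gives $v=\lambda/\tau\in K^*$ with $\varphi(v)\ge\mu$. ∎

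The optimality conditions use the following standard observation. It is stated for general $Y$ and $Q$ so that it also serves in Section 3.

**LEMMA 2.5.** *Let $x_0\in S$, $-g(x_0)\in K$, $\tau\in Q^*$ and $\lambda\in K^*$. The inequality*
$$\tau f(x)+\lambda g(x)\ge\tau f(x_0)\qquad\forall x\in S\tag{2.1}$$
*holds if and only if $\lambda g(x_0)=0$ and $x_0$ minimises $\tau f+\lambda g$ on $S$. If $(f,g)$ is directionally differentiable and $(Q\times K)$-invex, then (2.1) is also equivalent to*
$$(\tau f+\lambda g)'(x_0,d)\ge0\quad\forall d\in X,\qquad\lambda g(x_0)=0.\tag{2.2}$$

PROOF: Putting $x=x_0$ in (2.1) gives $\lambda g(x_0)\ge0$, and feasibility gives the reverse inequality. The first assertion follows. At a minimum over an open set all directional derivatives are nonnegative, so (2.1) implies (2.2). Conversely, (1.2) and (2.2) give
$$(\tau f+\lambda g)(x)-(\tau f+\lambda g)(x_0)\ge(\tau f+\lambda g)'(x_0,\eta(x,x_0))\ge0.\qquad∎$$

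**THEOREM 2.6.** *Let (R) hold, let $x_0$ be feasible for (P), and let $(f,g)$ satisfy (H1), or (H2) at $x_0$. Then $x_0$ is a minimum of (P) if and only if there is $v_0\in K^*$ with*
$$\psi(x_0,v)\le\psi(x_0,v_0)\le\psi(x,v_0)\qquad\forall x\in S,\ v\in K^*.\tag{2.3}$$
*If $f$ and $g$ are directionally differentiable, this happens if and only if (2.2) holds with $\tau=1$ and some $\lambda\in K^*$.*

PROOF: By Theorem 2.3, applied to $(f-f(x_0),g)$, the point $x_0$ is a minimum exactly when (2.1) holds with $\tau=1$ and some $\lambda\in K^*$. For feasible $x_0$ the left inequality in (2.3) is equivalent to $v_0g(x_0)=0$. Both assertions now follow from Lemma 2.5. ∎

Under the Slater condition, saddlepoint and Lagrangian duality theorems hold for all convexlike programs [12, 13]. Under (R) they do not.

**Example 2.7.** Let $Z$ be an infinite-dimensional Banach space, let $K=\{0\}$, and let $\ell$ be a discontinuous linear functional on $Z$. Let $S=X$ be the Hilbert space of square-summable real families $x=(x_z)_{z\in Z}$. Choose a $C^\infty$ function $\chi\colon\mathbb R\to\mathbb R$ which vanishes on $[-1,1]$ and has $\chi(2)=1$. Define
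$$g(x)=\sum_{z\in Z}\chi(x_z)\,z,\qquad f(x)=\sum_{z\in Z}\chi(x_z)\,\ell(z)=\ell(g(x)).$$
On the ball of radius $\frac12$ about a point $x$, only the finitely many indices with $|x_z|>\frac12$ contribute. Hence $f$ and $g$ are $C^\infty$.

The value of $g$ at twice the unit vector with index $z$ is $z$. Thus $g(X)=Z$, and (R) holds. The range of $(f,g)$ is the linear subspace $\{(\ell(z),z):z\in Z\}$, so $(f,g)$ is convexlike. Every feasible point is a minimum, with value $0$. Nevertheless, for every $v\in Z^*$,
$$\varphi(v)=\inf_{z\in Z}\,(\ell(z)+vz)=-\infty.$$

The next example shows that the bound on the kernel in (H2) cannot be omitted.

**Example 2.8.** Let $S=X=\mathbb R^2$ and $K=\mathbb R_+$, and define the locally Lipschitz function
$$F(s,t)=(f,g)(s,t)=\begin{cases}(-s,\ s^2e^t)&\text{if }s\ge0,\\ (s^2e^t,\ s)&\text{if }s\le0.\end{cases}$$
At a point $y=(s,t)$ with $s\ne0$ the Jacobian of $F$ is invertible, so $\eta(x,y)$ can be chosen to make the left side of (1.2) zero. At $y=(0,t)$ we have $F(y)=0$, and the derivative in the direction $(\sigma,\theta)$ is $(-\sigma,0)$ for $\sigma\ge0$ and $(0,\sigma)$ for $\sigma\le0$. There (1.2) holds with $\eta((s,t'),y)=(s,0)$. So $F$ is directionally differentiable and $\mathbb R^2_+$-invex.

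The Slater condition holds at $(-1,0)$. The feasible set is $\{s\le0\}$, and $x_0=(0,0)$ is a minimum. But the derivatives of $\tau f+\lambda g$ at $x_0$ in the directions $(1,0)$ and $(-1,0)$ are $-\tau$ and $-\lambda$. Hence (2.2), with $\tau,\lambda\ge0$, forces $\tau=\lambda=0$.

The remaining assumptions are needed for reasons familiar from linear programming in infinite dimensions.

**Example 2.9.** Let $K=\{0\}$ and $S=X$. In each case below $0$ is the only feasible point, and no multiplier exists because $f$ is linear and is not continuous for the norm of $Z$.

First let $X=Z$ be an infinite-dimensional Banach space, let $g$ be the identity, and let $f$ be a discontinuous linear functional. Only closedness of the epigraph fails. If $X$ is renormed by $\|x\|+|f(x)|$, only completeness of $X$ fails.

Next let $g$ be the inclusion of $X=\ell^1$ in $Z=\ell^2$, and let $f(x)=\sum x_k$. Only closedness of $Z_0$ fails. If $Z$ is replaced by its subspace $Z_0$, only completeness of $Z$ fails.

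## 3. Regular constraints and vector-valued programming

Let $Y$ again be any Banach space, ordered by a closed convex cone $Q$ with $r\in\operatorname{int}Q$, and consider

(P1) minimise $f(x)$ subject to $x\in S$, $-g(x)\in K$.

A feasible point $x_0$ is a *weak minimum* if no feasible $x$ satisfies $f(x_0)-f(x)\in\operatorname{int}Q$. As in [21], let $L_r(x,v)=f(x)+vg(x)r$. Call $(x_0,v_0)\in S\times K^*$ a *saddlepoint* of $L_r$ if, for all $x\in S$ and $v\in K^*$,
$$L_r(x_0,v)-L_r(x_0,v_0)\notin\operatorname{int}Q,\tag{3.1}$$
$$L_r(x_0,v_0)-L_r(x,v_0)\notin\operatorname{int}Q.\tag{3.2}$$

**THEOREM 3.1.** *Let (R) hold, let $x_0$ be feasible for (P1), and let $(f,g)$ satisfy (H1), or (H2) at $x_0$. Then the following are equivalent:*

(a) *$x_0$ is a weak minimum of (P1);*

(b) *there are $\tau\in Q^*$ and $\lambda\in K^*$ with $\tau r=1$ and $\tau f(x)+\lambda g(x)\ge\tau f(x_0)$ for all $x\in S$;*

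(c) *$(x_0,v_0)$ is a saddlepoint of $L_r$ for some $v_0\in K^*$.*

*If $f$ and $g$ are directionally differentiable, as they are under (H2), these are also equivalent to the Kuhn–Tucker conditions:*

(d) *there are $0\ne\tau\in Q^*$ and $\lambda\in K^*$ with*
$$(\tau f+\lambda g)'(x_0,d)\ge0\quad\forall d\in X,\qquad\lambda g(x_0)=0.$$

PROOF: Statement (a) says that alternative (i) of Theorem 2.3 fails for $(f-f(x_0),g)$. Statement (b) is alternative (ii) for this pair, divided by $\tau r>0$. So (a) and (b) are equivalent.

Assume (b). By Lemma 2.5, $\lambda g(x_0)=0$. Since $\tau L_r(x,v)=\tau f(x)+vg(x)$, we have
$$\tau L_r(x_0,v)\le\tau L_r(x_0,\lambda)\le\tau L_r(x,\lambda)\qquad\forall x\in S,\ v\in K^*.$$
As $\tau$ is positive on $\operatorname{int}Q$, (c) holds with $v_0=\lambda$.

Assume (c). Feasibility gives $v_0g(x_0)\le0$, and (3.1) with $v=0$ excludes strict inequality. If some feasible $x$ had $f(x_0)-f(x)\in\operatorname{int}Q$, then
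$$L_r(x_0,v_0)-L_r(x,v_0)=f(x_0)-f(x)-v_0g(x)r\in\operatorname{int}Q+Q\subseteq\operatorname{int}Q,$$
contrary to (3.2). Hence (a) holds.

Finally, a directionally differentiable pair is invex under either hypothesis. So (b) and (d) are equivalent by Lemma 2.5, after scaling to make $\tau r=1$. ∎

**Remark.** The saddlepoint theorem [21, Theorem 3.2] assumes that $x_0$ minimises some scalarisation $\tau f$ over the feasible set. Here that property is part of the conclusion (b).

Fritz John conditions hold without (R). The assumption $\operatorname{int}K\ne\emptyset$, on which the proof of [21, Theorem 3.5] depends, can be replaced by an algebraic one.

**THEOREM 3.2.** *Let $x_0$ be a weak minimum of (P1), and let $(f,g)$ satisfy (H1), or (H2) at $x_0$. Suppose that $\operatorname{co}(g(S)+K)$ has a core point in $Z$. Then (2.1) holds for some $\tau\in Q^*$ and $\lambda\in K^*$, not both zero. If $f$ and $g$ are directionally differentiable, these multipliers satisfy (2.2).*

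PROOF: Let $F=(f-f(x_0),g)$. By Lemma 2.2, Theorem 2.1 applies to $F$. Since $x_0$ is a weak minimum, $F(S)+Q\times K$ contains no point $(-\varepsilon r,0)$ with $\varepsilon>0$. So alternative (i) of Theorem 2.1 fails, and alternative (ii) is (2.1). Lemma 2.5 gives (2.2). ∎

For directionally differentiable $f$ and $g$, consider finally the Wolfe-type problem of [21], with the directions ranging over $X$:

$$\begin{aligned}(\mathrm{D1})\quad&\text{maximise }f(u)+\lambda g(u)r\\ &\text{subject to }(\tau f+\lambda g)'(u,d)\ge0\quad\forall d\in X,\\ &\phantom{\text{subject to }}u\in S,\ \tau\in Q^*,\ \lambda\in K^*,\ \tau r=1.\end{aligned}$$

**THEOREM 3.3.** *Let $f$ and $g$ be directionally differentiable, let (R) hold, and let $x_0$ be a weak minimum of (P1). Let $(f,g)$ satisfy (H1), or (H2) at $x_0$. Then*
$$f(u)+\lambda g(u)r-f(x)\notin\operatorname{int}Q\tag{3.3}$$
*whenever $x$ is feasible for (P1) and $(u,\tau,\lambda)$ is feasible for (D1). Moreover, (D1) has a weak maximum at which its objective equals $f(x_0)$.*

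PROOF: For such $x$ and $(u,\tau,\lambda)$,
$$\begin{aligned}\tau f(x)&\ge\tau f(x)+\lambda g(x)&&\text{(since }-g(x)\in K)\\ &\ge\tau f(u)+\lambda g(u)+(\tau f+\lambda g)'(u,\eta(x,u))&&\text{(by (1.2))}\\ &\ge\tau[f(u)+\lambda g(u)r]&&\text{(by the constraints of (D1)).}\end{aligned}$$
Since $\tau$ is positive on $\operatorname{int}Q$, (3.3) follows.

By Theorem 3.1 there are $\bar\tau$ and $\bar\lambda$ such that $(x_0,\bar\tau,\bar\lambda)$ is feasible for (D1) and $\bar\lambda g(x_0)=0$. The objective of (D1) at this point is $f(x_0)$. By (3.3) with $x=x_0$, the point is a weak maximum. ∎
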